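# The Price of Prediction Error in Thompson Sampling via Autoregressive Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling via autoregressive generation (TSAR) fills in the unobserved outcomes of a bandit problem with a learned sequence model and plays the best action of the completed table. With $K$ actions, horizon $T$ and excess offline log-loss $\varepsilon$, existing bounds charge a per-period regret penalty of order $\sqrt{K\varepsilon}$. We determine the worst-case regret of this algorithm up to universal constants. It is $\min\{1,\sqrt{K/T}+K\varepsilon\}$ over arbitrary sequence models and $\min\{1,\sqrt{K/T}+K\varepsilon/\log(e+T\varepsilon)\}$ over exchangeable ones. If $K$ and $T/K$ grow while $K\varepsilon$ is fixed, the worst case over arbitrary models converges to exactly $1-e^{-K\varepsilon}$. In the upper bounds, $\sqrt{K/T}$ can be replaced by a smaller quantity that reflects how well prior information identifies the best action.

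## 1 Introduction

A sequence model trained to predict outcomes can also be used to explore. Cai, Namkoong, Russo and Zhang (2024) proposed to generate each action's missing outcomes autoregressively and to act as though they were real. Their main theorem bounds the per-period Bayesian regret $\Delta$ of this algorithm, TSAR, through the model's excess log-loss $\varepsilon$:

$$
\Delta\le\sqrt{\frac{K\log K}{2T}}+\sqrt{\frac{K\varepsilon}{2}}. \tag{1}
$$

Zhang et al. (2025) extended the analysis to contextual problems. In the present setting, their bound replaces $\log K$ by the entropy $H(A^*\mid Z)$ of the best action given the prior information, and has penalty $\sqrt{2K\varepsilon}$. These are the best guarantees for TSAR that we know of. Both penalties are square roots, and neither decreases with the horizon. This leaves a basic question.

> How much regret can a given amount of offline prediction error cause?

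The answer is quadratically smaller than (1) suggests. It also depends on whether the learned model is exchangeable, a property that plays no role in (1).

**Our approach.** Cai et al. transfer the regret from an environment simulated by the model to the true environment. We instead transfer the probabilities of rare events, which can be done multiplicatively. The simulator contributes a symmetry between the real and generated tables, and the true environment contributes concentration of sample means. The algorithm and the assumptions are unchanged.

**Outline.** Section 2 explains the two rates and lists our contributions. Section 3 sets up the problem, and Section 4 states the results. Sections 5 and 6 cover related work and limitations. Appendix A contains the proofs.

## 2 Key ideas: Two ways a sequence model can mislead

### 2.1 Overlooking a good action

Suppose an action is excellent with true probability $\delta$. TSAR may never try it if the model gives this event probability of order $1/T$. Such an underestimate costs about $\delta\log(T\delta)$ in log-loss and produces regret of order $\delta$. The regret is therefore smaller than the prediction error by a logarithmic factor.

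### 2.2 Waiting for a bad action to improve

A non-exchangeable model can believe, with probability $\delta$, that an action will fail for a long time and then pay well. Early failures do not weaken this belief, so TSAR keeps playing the action at rate $\delta$. Here the log-loss and the regret are both of order $\delta$. Our upper bounds show that, up to constants, no model does worse than this example, and no exchangeable model does worse than the previous one.

### 2.3 Why we do not bound the regret of the simulator

For a non-exchangeable model, regret inside the simulator need not be small. Take two actions whose outcomes, indexed by play count, are $\lceil 3T/4\rceil$ zeros followed by copies of one uniform variable on $[0,1]$. TSAR plays the two actions with equal probability until it sees a nonzero outcome, and the chance of seeing one tends to zero. Its regret against the best row therefore tends to $\frac14\cdot\frac23=\frac16$.

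The simulator estimate in Cai et al. (2024, Appendix A.5) thus needs an additional hypothesis for such models. Our proof does not use it.

### 2.4 Our contributions

1. **A linear penalty for every model.** Theorem 1 reduces the penalty from order $\sqrt{K\varepsilon}$ to order $K\varepsilon$. The rate $\sqrt{K/T}$ holds as soon as $\varepsilon\le 1/\sqrt{KT}$, whereas the penalty in (1) is that small only when $\varepsilon=O(1/T)$.
2. **A vanishing penalty for exchangeable models.** For these models, which include Bayesian models with a wrong prior, the penalty is of order $K\varepsilon/\log(e+T\varepsilon)$.
3. **A smaller exploration term.** Up to constants, our exploration term is at most each of the earlier worst-case, entropy and screening terms. It has no factor $\log K$.
4. **Matching lower bounds.** Theorem 4 shows that both rates are optimal for TSAR for all $K$, $T$ and $\varepsilon$, and identifies the exact limit $1-e^{-K\varepsilon}$.

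## 3 Preliminaries: Online decision-making problem

We use the setting of Cai et al. (2024). There are $K\ge2$ actions and $T\ge1$ rounds. Action $a$ has prior information $Z^{(a)}$ and a row of potential outcomes $Y^{(a)}_{1:T}$, all in standard Borel spaces. The agent first sees $Z=(Z^{(a)})_a$. In round $t$ it selects $A_t$, observes $Y_t^{(A_t)}$, and earns $R(Y_t^{(A_t)})\in[0,1]$ for a known function $R$.

**Assumption 1 (Independence across actions).** The pairs $(Z^{(a)},Y^{(a)}_{1:T})$ are i.i.d. with law $p^*$.

**Assumption 2 (Exchangeability).** Under $p^*$, the sequence $Y^{(a)}_{1:T}$ is exchangeable given $Z^{(a)}$.

**Objective.** Let $\mu_a=\frac1T\sum_tR(Y^{(a)}_t)$, and let $A^*$ maximize $\mu_a$. Ties are always broken by a fixed order of the actions. The per-period regret is

$$
\Delta=\mathbb E\Big[\mu_{A^*}-\frac1T\sum_{t=1}^TR\big(Y_t^{(A_t)}\big)\Big].
$$

**Algorithm.** A sequence model $\hat p$ specifies a next-outcome distribution for every $Z^{(a)}$ and every prefix of outcomes. In each round, TSAR does the following.

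1. For each action, it lists the outcomes observed so far, in order of observation.
2. It extends each list to length $T$ by sampling autoregressively from $\hat p$, independently across actions.
3. It plays the action whose completed list has the largest average reward, and discards the generated outcomes.

From now on $\Delta$ denotes the regret of TSAR. We call $\hat p$ *exchangeable* if the law it assigns to $Y^{(a)}_{1:T}$ given $Z^{(a)}$ is exchangeable.

**Prediction error.** Let $\ell(p)=-\mathbb E\sum_t\log p(Y^{(a)}_t\mid Z^{(a)},Y^{(a)}_{1:t-1})$. The excess log-loss is

$$
\varepsilon=\ell(\hat p)-\ell(p^*)=\mathbb E\,D_{\rm KL}\big(p^*(\cdot\mid Z^{(a)})\,\|\,\hat p(\cdot\mid Z^{(a)})\big),
$$

where the divergence is between laws of whole rows. We write $D=K\varepsilon$. We also use $h^2=\mathbb E\int(\sqrt{dp^*}-\sqrt{d\hat p})^2$, the average squared Hellinger distance between the same laws. It satisfies $h^2\le\varepsilon$.

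**Difficulty of exploration.** Let $w_a=\mathbb P(A^*=a\mid Z)$, and let $a_0=a_0(Z)$ maximize $w_a$. Define

$$
\phi(u)=\min\big\{u,\sqrt{u/T}\big\},\qquad \rho=\mathbb E\sum_{a\ne a_0}\phi(w_a).
$$

The number $\rho$ depends only on the true task distribution. Throughout, $C$ is a universal constant whose value may change from line to line, and $\asymp$ means equality up to universal constant factors.

## 4 Regret of TSAR with approximate sequence models

### 4.1 Theory Part I: Prediction error enters linearly

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every sequence model with $\varepsilon<\infty$,*

$$
\Delta\le 1-e^{-K\varepsilon}+C\Big(\rho+\frac{K\varepsilon}{\log(e+T\varepsilon)}\Big). \tag{2}
$$

*If the model is exchangeable, then*

$$
\Delta\le C\Big(\rho+\frac{K\varepsilon}{\log(e+T\varepsilon)}\Big). \tag{3}
$$

*Proof sketch.* Rounds in which the chosen action is nearly optimal are handled by a confidence-bound argument with two changes of measure. In any other round, either the chosen or the best action has few observations, or one of their real or generated row means is far from its observed mean. Of these events, only a discrepancy in a generated row contributes more than the right side of (3). Its probability is at most $1-e^{-K\varepsilon}$ plus a lower-order term, and only the lower-order term remains for an exchangeable model. The full proof is in Appendices A.1–A.4. ∎

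**The benefit of prior information.** For any set of actions $S(Z)$ determined by $Z$,

$$
\rho\le\min\Bigg\{\sqrt{\frac KT},\ \ \sqrt{\frac{K\,H(A^*\mid Z)}{T}},\ \ \mathbb P\big(A^*\notin S(Z)\big)+\sqrt{\frac{\mathbb E|S(Z)|}{T}}\Bigg\}. \tag{4}
$$

Indeed, Cauchy–Schwarz gives $\rho\le\sqrt{K\,\mathbb E(1-w_{a_0})/T}$, and $1-w_{a_0}\le\log(1/w_{a_0})\le\sum_aw_a\log(1/w_a)$. This proves the first two bounds. For the third, use $\phi(u)\le u$ outside $S(Z)$ and Cauchy–Schwarz inside it.

Since $\Delta\le1$, Theorem 1 implies both (1) and the bound of Zhang et al. (2025) in this setting, up to constants. The third bound in (4) also removes the factor $\log K$ from the screening result of Cai et al. (2024, Section 4.2.2). It extends that result to approximate models while keeping the candidate set defined by the true distribution.

**Consequences for offline training.** A linear penalty holds in Hellinger distance as well, even if $\varepsilon$ is infinite.

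**Proposition 2.** *Under Assumptions 1 and 2, every sequence model satisfies $\Delta\le C(\rho+Kh^2)$.*

**Corollary 3.** *Suppose $\hat p$ maximizes the likelihood of $n$ i.i.d. rows from $p^*$ over a finite class $\mathcal P$ containing the true sequence model. Averaging over the training data,*

$$
\mathbb E\,\Delta\le C\Big(\rho+\frac{K\log(e|\mathcal P|)}{n}\Big).
$$

Both are proved in Appendix A.3. Thus $\sqrt{KT}\log(e|\mathcal P|)$ offline rows suffice for regret $O(\sqrt{K/T})$. A square-root penalty would call for order $T\log(e|\mathcal P|)$ rows, even granting $\varepsilon=O(\log(e|\mathcal P|)/n)$.

### 4.2 Theory Part II: The rates cannot be improved

Let $\mathcal W(K,T,\varepsilon)$ be the supremum of $\Delta$ over all problems satisfying Assumptions 1 and 2 and all models with excess loss at most $\varepsilon$. Let $\mathcal W_{\rm ex}$ be the same supremum over exchangeable models.

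**Theorem 4.** *For all $K\ge2$, $T\ge1$ and $\varepsilon\ge0$,*

$$
\mathcal W\asymp\min\Big\{1,\sqrt{\frac KT}+K\varepsilon\Big\},\qquad
\mathcal W_{\rm ex}\asymp\min\Big\{1,\sqrt{\frac KT}+\frac{K\varepsilon}{\log(e+T\varepsilon)}\Big\}.
$$

*For each fixed $D>0$, as $K\to\infty$ and $T/K\to\infty$,*

$$
\mathcal W(K,T,D/K)\to1-e^{-D},\qquad \mathcal W_{\rm ex}(K,T,D/K)\to0.
$$

The proof, in Appendix A.5, makes the examples of Sections 2.1 and 2.2 precise.

Cai et al. (2024, Appendix A.7) give a misspecified prior with constant regret and $\varepsilon$ of order $\log T$. Theorem 4 shows that, for fixed $K$, this growth of $\varepsilon$ is necessary among exchangeable models. Without exchangeability of the model, any fixed $\varepsilon>0$ can cause constant regret.

**Example 5 (Some structure on the truth is needed).** Zhang et al. (2025) allow arbitrary task distributions and condition on time-indexed observations. In that generality a square root is unavoidable.

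Let $T=2m+1\ge3$ and let $B$ be a fair bit. Action 1 pays $1$ for $m$ rounds, then $0$ for $m$ rounds, then $B$. Action 2 pays $0$, then $1$, then $1/2$ over the same periods. Either outcome in round $m$ also reveals $B$.

Suppose the model gives $B=1$ probability $1/2-\delta$, with $\delta\le1/4$. Its excess loss on the whole task is $-\frac12\log(1-4\delta^2)\le4\delta^2$. Thompson sampling plays action 1 with probability $1/2-\delta$ for $m$ rounds and plays $A^*$ afterwards. Its regret is $m\delta/T\ge\delta/3$, however large $T$ is.

## 5 Related work

**Thompson sampling by generation.** The algorithm, the reduction to offline loss, the play-count table and the bound on posterior divergence in (5) below are due to Cai et al. (2024). Our lower bound for exchangeable models retunes their example with safe and risky actions. Zhang et al. (2025) and Mukherjee et al. (2026) treat contextual and censored problems, both with square-root penalties. Wen et al. (2021) relate regret to joint prediction, and Mittal et al. (2025) study architectures and inference for exchangeable sequence models.

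**Misspecified priors and approximate inference.** Simchowitz et al. (2021) bound the change in per-period reward by $O(T)$ times the total variation distance between priors. Liu and Li (2016) bound regret through the prior mass of the true model. Phan et al. (2019) show that a small constant inference error can cause linear regret, through either under- or over-exploration. These resemble the two failures in Section 2. Their error is measured on each round's posterior, whereas ours is a single offline loss.

**Regret under a correct prior.** Comparing Thompson sampling with a confidence index is due to Russo and Van Roy (2014). Bubeck and Liu (2013) combined it with the index of Audibert and Bubeck (2009) to obtain $O(\sqrt{K/T})$. We use action-dependent widths in the spirit of Lattimore (2015). Sums of square roots of optimality probabilities appear as a potential in Lattimore and Szepesvári (2019). Takeno and Iwazaki (2026) use the fact that the chosen and best actions are conditionally i.i.d. to count rounds with large regret under a correct Gaussian process prior.

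**Multiplicative change of measure.** Using squared Hellinger distance to avoid a square root is a standard device; see Foster et al. (2021). Here it cannot be applied directly to the regret, for the reason given in Section 2.3.

## 6 Discussion

Offline log-loss controls the regret of TSAR at a linear rate, and exchangeability of the model decides whether the worst-case penalty disappears over long horizons. In principle exchangeability costs nothing statistically: by convexity of the divergence, averaging $\hat p$ over all permutations of a row does not increase $\varepsilon$. We do not address how to sample from that average efficiently.

Our constant $C$ is large, so the earlier bounds can be numerically smaller at moderate problem sizes. The lower bounds on the penalty concern TSAR. A policy that ignores the model pays no penalty, although it also gives up the gains in (4). Finally, we analyze full generation, and not the truncated version used in the experiments of Cai et al.

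## Appendix A. Theoretical results

### A.1 Three laws and a symmetry

**Indexing by play count.** Condition on $Z$ and on the multiset of outcomes in each row. Under Assumptions 1 and 2, the rows are independent uniformly random orderings of these multisets. By induction, each play reveals a uniform draw from the unrevealed part of its row, whichever unrevealed position is read.

We may therefore let the $n$-th play of action $a$ reveal the $n$-th entry of row $a$. This preserves the joint law of the multisets and the history, and hence the regret. Call the table indexed in this way $X$.

**A random round.** Let $J$ be uniform on $\{1,\dots,T\}$ and independent of everything else. We use the following notation.

- $\mathcal H$ is the history before round $J$, including $Z$.
- $\hat X$ is the table generated in round $J$, with row means $\hat\mu_a$, and $A=A_J$.
- $N_a$ is the number of plays of $a$ before round $J$, and $M_a$ is the number in all $T$ rounds.
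- $\bar r_{a,n}$ is the mean of the first $n$ rewards in row $a$ of $X$, with $\bar r_{a,0}=0$.
- $G=\mu_{A^*}-\mu_A\in[0,1]$ is the gap of the chosen action.

Let $\mathbb P$ be the true law, and let $\mathbb E$ be its expectation. Let $\mathbb Q$ be the law obtained by drawing the rows of $X$ from $\hat p$, with the same law of $Z$ and the same algorithm.

The two laws have the same conditional distribution given $(Z,X)$. Hence $D_{\rm KL}(\mathbb P\|\mathbb Q)=D$, and their squared Hellinger distance $d^2=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$ satisfies

$$
d^2\le\min\{2,\ Kh^2\}\le D.
$$

Let $P_{\mathcal H}$ and $Q_{\mathcal H}$ be the laws of the table obtained by extending the observed prefixes with $p^*$ and $\hat p$ respectively. Action probabilities depend on $X$ only through revealed entries. So, given $\mathcal H$, the pair $(X,\hat X)$ has law $P_{\mathcal H}\otimes Q_{\mathcal H}$ under $\mathbb P$ and $Q_{\mathcal H}\otimes Q_{\mathcal H}$ under $\mathbb Q$.

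Define a third law $\mathbb P^\circ$ on $(\mathcal H,X,\hat X)$ by drawing $\mathcal H$ as under $\mathbb P$ and then drawing $(X,\hat X)$ from $P_{\mathcal H}\otimes P_{\mathcal H}$. For the laws of this triple,

$$
D_{\rm KL}(\mathbb P^\circ\|\mathbb P)=\mathbb E\,D_{\rm KL}(P_{\mathcal H}\|Q_{\mathcal H})\le D. \tag{5}
$$

The inequality is the chain rule for $(\mathcal H,X)$ under $\mathbb P$ and $\mathbb Q$.

**The swap.** A prime denotes the image of an event or variable under the exchange of $X$ and $\hat X$. This swap fixes $\mathcal H$, exchanges $A^*$ with $A$, and exchanges $\mu_a$ with $\hat\mu_a$. Both $\mathbb Q$ and $\mathbb P^\circ$ are invariant under it, whether or not $\hat p$ is exchangeable.

**Counting plays.** If $g(n)\ge0$ are functions of $(Z,X)$, averaging over $J$ gives

$$
\mathbb E\big[\mathbf 1\{A=a\}\,g(N_a)\mid Z\big]=\frac1T\,\mathbb E\Big[\sum_{n=0}^{M_a-1}g(n)\,\Big|\,Z\Big]. \tag{6}
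$$

The same identity holds under $\mathbb Q$.

### A.2 Two auxiliary lemmas

**Lemma 6 (Change of measure).** *Let $\alpha,\beta$ be probability measures, $E$ an event and $\lambda>0$.*

*(a) If their squared Hellinger distance is at most $d^2$, then $\alpha(E)\le2\beta(E)+2d^2$.*

*(b) If $D_{\rm KL}(\alpha\|\beta)\le D$, then $\alpha(E)\le(D+e^\lambda\beta(E))/\lambda$.*

*(c) If $D_{\rm KL}(\alpha\|\beta)\le D$, then $(1-e^{-\lambda})\beta(E)\le1-e^{-D}+\lambda\alpha(E)$.*

*Proof.* The triangle inequality in $L^2$ gives $\sqrt{\alpha(E)}\le\sqrt{\beta(E)}+d$, which proves (a).

The Donsker–Varadhan inequality states that $\int f\,d\alpha\le D+\log\int e^fd\beta$ for bounded $f$. Taking $f=\lambda\mathbf 1_E$ and using $\log(1+u)\le u$ gives (b). Taking $f=-\lambda\mathbf 1_E$ gives $(1-e^{-\lambda})\beta(E)\le1-e^{-D-\lambda\alpha(E)}$, which implies (c). ∎

For $m\in[1,T]$, define confidence widths by

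$$
b_m(0)=1,\qquad b_m(n)=\sqrt{\frac{2\log(2m/n)}{n}}\ \ (1\le n<m),\qquad b_m(n)=0\ \ (n\ge m).
$$

Comparison with the integral of a decreasing function gives

$$
\sum_{n\ge0}b_m(n)\le1+\int_0^{2m}\sqrt{\frac{2\log(2m/u)}{u}}\,du=1+2\sqrt{2\pi m}\le7\sqrt m. \tag{7}
$$

**Lemma 7 (Prefix means).** *Let $r_1,\dots,r_T\in[0,1]$ be exchangeable, with prefix means $\bar r_n$ and $\mu=\bar r_T$. For real $\nu>0$, let $\xi_\nu=\max_{\nu\le n\le T}|\bar r_n-\mu|$, where an empty maximum is zero.*

*(a) For $x>0$, $\ \mathbb P(\xi_\nu>x)\le2e^{-2\nu x^2}$.*

*(b) For any random $N\in\{0,\dots,T\}$, however it depends on the sequence, $\ \mathbb E\sum_{n=1}^N\xi_n\le2T\phi(\mathbb EN/T)$.*

*(c) The variable $W=\max_{1\le n\le T}(|\bar r_n-\mu|-b_m(n))_+$ satisfies $W\le1$ and $\mathbb EW^2\le2/m$.*

*Proof.* (a) This is the classical argument of Serfling (1974). Given the multiset of values, $\bar r_T,\bar r_{T-1},\dots,\bar r_1$ is a martingale. Hoeffding's (1963) bound for sampling without replacement gives $\mathbb Ee^{\lambda(\bar r_n-\mu)}\le e^{\lambda^2/(8n)}$ for all real $\lambda$. Apply Doob's maximal inequality with $n=\lceil\nu\rceil$ and $\lambda=\pm4nx$.

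(b) For $\eta>0$, we have $\sum_{n\le N}\xi_n\le\eta N+\sum_{n\ge1}(\xi_n-\eta)_+$. By (a), the last sum has mean at most

$$
\int_\eta^\infty\sum_{n\ge1}2e^{-2nx^2}\,dx\le\int_\eta^\infty x^{-2}\,dx=1/\eta.
$$

Optimizing over $\eta$ gives the bound $2\sqrt{\mathbb EN}$. The bound $\mathbb EN$ holds because $\xi_n\le1$.

(c) For $j\ge0$, put $\nu_j=m2^{-j}$ and $\beta_j=\sqrt{j\log2/\nu_j}$. If $j\ge1$ and $\nu_j\le n<2\nu_j$, then $b_m(n)\ge\beta_j$. The indices $n\ge m$ are covered by $j=0$. Thus $W^2\le\sum_{j\ge0}(\xi_{\nu_j}-\beta_j)_+^2$. By (a),

$$
\mathbb E(\xi_{\nu_j}-\beta_j)_+^2\le\int_0^\infty4u\,e^{-2\nu_j(\beta_j^2+u^2)}\,du=\frac{4^{-j}}{\nu_j}=\frac{2^{-j}}m.
$$

Summing over $j$ proves the claim. ∎

We write $\xi_{a,\nu}$ for these variables in row $a$, and set $\xi_{a,0}=0$. Under $\mathbb P$, Lemma 7 applies to each row conditionally on $Z$. It also applies conditionally on $(Z,A^*)$, because permuting a row does not change $A^*$. If $\hat p$ is exchangeable, both statements hold under $\mathbb Q$ too.

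### A.3 Small gaps, and proofs of Proposition 2 and Corollary 3

Let $v_a=\mathbb P(A=a\mid Z)=\mathbb E[M_a\mid Z]/T$, and put $\sigma=\mathbb E\sum_{a\ne a_0}\phi(v_a)$. The function $\phi$ is nondecreasing and concave with $\phi(0)=0$, so it is subadditive. It also satisfies $\phi(u)\ge u/\sqrt T$ on $[0,1]$, which gives

$$
\mathbb P(A^*\ne a_0)/\sqrt T\le\rho. \tag{8}
$$

**Lemma 8.** $\ \sigma\le2\rho+\min\{8d^2,\sqrt{8d^2K/T}\}$.

*Proof.* By swap invariance, $\hat w_a:=\mathbb Q(A^*=a\mid Z)$ equals $\mathbb Q(A=a\mid Z)$. Data processing for $(Z,A^*)$ and for $(Z,A)$ gives

$$
\mathbb E\sum_a(\sqrt{w_a}-\sqrt{\hat w_a})^2\le d^2,\qquad \mathbb E\sum_a(\sqrt{v_a}-\sqrt{\hat w_a})^2\le d^2. \tag{9}
$$

Hence $e_a=2(\sqrt{v_a}-\sqrt{w_a})^2$ satisfies $\mathbb E\sum_ae_a\le8d^2$. Since $v_a\le2w_a+e_a$, we have $\phi(v_a)\le2\phi(w_a)+\phi(e_a)$. Bound $\phi(e_a)$ either by $e_a$, or by $\sqrt{e_a/T}$ followed by Cauchy–Schwarz. ∎

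**Lemma 9.** *For every $y>0$,* $\ \Delta\le C(\rho+\sigma)+10yd^2+\mathbb P(G>y)$.

*Proof.* **Step 1: From rewards to gaps.** By definition,

$$
T(\Delta-\mathbb EG)=\mathbb E\sum_aM_a(\mu_a-\bar r_{a,M_a}).
$$

For $a\ne a_0$, the summand is at most $\sum_{n=1}^{M_a}\xi_{a,n}$. By Lemma 7(b), its mean given $Z$ is at most $2T\phi(v_a)$.

For $a_0$, the summand equals the sum of the last $T-M_{a_0}$ rewards of that row, each centered at $\mu_{a_0}$. Lemma 7(b) for the reversed row bounds its conditional mean by $2T\phi(1-v_{a_0})\le2T\sum_{a\ne a_0}\phi(v_a)$. Therefore $\Delta\le\mathbb EG+4\sigma$.

**Step 2: Two changes of measure.** Set $m_a=\max\{1,Tw_a\}$ for $a\ne a_0$, and $m_{a_0}=T$. Define

$$
U_a=\bar r_{a,N_a}+b_{m_a}(N_a),\qquad V=(\mu_{A^*}-U_{A^*})+(U_A-\mu_A).
$$

Each $U_a$ is a function of $\mathcal H$, so it is fixed by the swap. Consequently

$$
V+V'=G+(\hat\mu_A-\hat\mu_{A^*})\ge G.
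$$

Swap invariance gives $\mathbb Q(G>u)\le2\mathbb Q(V>u/2)$. Applying Lemma 6(a) once in each direction,

$$
\mathbb P(G>u)\le4\mathbb Q(V>u/2)+2d^2\le8\mathbb P(V>u/2)+10d^2.
$$

Integrate over $u\in(0,y)$ and use $G\le1$ to obtain

$$
\mathbb EG\le16\,\mathbb EV_++10yd^2+\mathbb P(G>y).
$$

**Step 3: Bounding $V$ under the true law.** Let $W_a$ be the variable of Lemma 7(c) for row $a$ with $m=m_a$. Let $g_a(n)=b_{m_a}(n)+\xi_{a,n}$. Then $\mu_a-U_a\le W_a$ and $U_a-\mu_a\le g_a(N_a)$, including when $N_a=0$. Since $V=0$ when $A=A^*$,

$$
\begin{aligned}
V_+\le{}&\sum_{a\ne a_0}W_a\mathbf 1\{A^*=a\}+W_{a_0}\mathbf 1\{A\ne a_0\}\\
&+\sum_{a\ne a_0}g_a(N_a)\mathbf 1\{A=a\}+g_{a_0}(N_{a_0})\mathbf 1\{A=a_0,\ A^*\ne a_0\}.
\end{aligned}
$$

We bound the mean of each of the four terms given $Z$.

- By Lemma 7(c), applied given $(Z,A^*)$, action $a$ contributes at most $w_a\sqrt{2/m_a}=\sqrt2\,\phi(w_a)$ to the first term.
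- By $W_{a_0}\le1$ and Cauchy–Schwarz, the second term contributes at most $\sqrt2\,\phi(1-v_{a_0})\le\sqrt2\sum_{a\ne a_0}\phi(v_a)$.
- For the third term use (6). By Lemma 7(b), the $\xi$-part of action $a$ contributes at most $2\phi(v_a)$. If $Tw_a>1$, its $b$-part contributes at most $7\phi(w_a)$, by (7). Otherwise only $b_{m_a}(0)$ is nonzero, and the contribution is at most $\min\{1/T,v_a\}\le\phi(v_a)$.
- By (6), (7) and Lemma 7(b) given $(Z,A^*)$ with $N=T$, the fourth term contributes at most $9(1-w_{a_0})/\sqrt T$.

Averaging over $Z$ and using (8) gives $\mathbb EV_+\le18\rho+5\sigma$. Combining the three steps proves the lemma. ∎

**Proof of Proposition 2.** Take $y=1$ in Lemma 9, so that $\mathbb P(G>y)=0$. Lemma 8 then gives $\Delta\le C(\rho+d^2)\le C(\rho+Kh^2)$. ∎

**Proof of Corollary 3.** Consider a fixed model at squared Hellinger distance $h^2$ from the truth. Apply Markov's inequality to the square root of the likelihood ratio. The model's likelihood is at least that of the truth with probability at most $(1-h^2/2)^n$.

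A union bound gives $\Pr(h^2(\hat p)>u)\le|\mathcal P|e^{-nu/2}$. Integrating yields $\mathbb Eh^2(\hat p)\le2\log(e|\mathcal P|)/n$, and Proposition 2 finishes the proof. ∎

### A.4 Proof of Theorem 1

Put $L=T\varepsilon$. If $L\le e$, both claims follow from Proposition 2. Assume $L>e$, and note that $K/T=D/L$. Set

$$
x=L^{-1/16},\qquad n_a=\big\lceil(L+Tw_a)^{1/4}\big\rceil.
$$

Lemma 8 gives $\sigma\le2\rho+3D/\sqrt L$. Lemma 9 with $y=4x$ then gives

$$
\Delta\le C\big(\rho+DL^{-1/16}\big)+\mathbb P(G>4x). \tag{10}
$$

Define the events

$$
F=\{A\ne A^*,\ N_A<n_A\},\qquad
O=\big\{\exists a\in\{A,A^*\}:\ N_a\ge n_a,\ |\bar r_{a,N_a}-\mu_a|>x\big\}.
$$

Suppose $A\ne A^*$ and none of $F,F',O,O'$ occurs. Then $|\mu_a-\hat\mu_a|\le2x$ for both $a\in\{A,A^*\}$. Since $\hat\mu_A\ge\hat\mu_{A^*}$, this forces $G\le4x$. Thus

$$
\mathbb P(G>4x)\le\mathbb P(F)+\mathbb P(F')+\mathbb P(O)+\mathbb P(O'). \tag{11}
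$$

**Step 1: Actions with few observations.** Let $\mathbb M$ be either $\mathbb P$ or $\mathbb Q$. By (6),

$$
\mathbb M(F)\le\frac1T\,\mathbb E_{\mathbb M}\Big[\sum_{a\ne a_0}n_a+n_{a_0}\mathbf 1\{A^*\ne a_0\}\Big].
$$

We have $L^{1/4}n_a\le2\sqrt L+2\sqrt{Tw_a}$. Use $\sqrt{Tw_a}\le1+T\phi(w_a)$ for $a\ne a_0$, and $w_{a_0}\le1$ for the remaining action. This yields

$$
L^{1/4}\,\mathbb M(F)\le\frac{4K\sqrt L}{T}+2\rho+\frac{2\,\mathbb M(A^*\ne a_0)}{\sqrt T}.
$$

By Lemma 6(a) and (8), the last term is at most $4\rho+4d^2/\sqrt T$. Because $d^2\le\min\{2,D\}$ and $K\ge2$,

$$
d^2/\sqrt T\le\sqrt{2D/T}\le\sqrt{DK/T}=D/\sqrt L.
$$

Hence $L^{1/4}\mathbb M(F)\le6\rho+8D/\sqrt L$. Now $\mathbb Q(F')=\mathbb Q(F)$, so Lemma 6(b) with $\lambda=\frac14\log L$ bounds $\mathbb P(F')$. We obtain

$$
\mathbb P(F)+\mathbb P(F')\le C\big(\rho+D/\log L\big). \tag{12}
$$

**Step 2: Discrepancies in the real table.** Let $\mathbb M=\mathbb P$, or let $\mathbb M=\mathbb Q$ with $\hat p$ exchangeable. We claim that

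$$
\mathbb M(O)\le CD\,e^{-L^{1/8}}. \tag{13}
$$

The choice of $n_a$ ensures

$$
2n_ax^2\ge2(L+Tw_a)^{1/8}\ge L^{1/8}+(Tw_a)^{1/8}.
$$

First consider $a=A^*$. For either law, $\mathbb M(A^*=a\mid Z)\le2w_a+2(\sqrt{\hat w_a}-\sqrt{w_a})^2$. Apply Lemma 7(a) given $(Z,A^*)$, and then (9). This case has probability at most

$$
4e^{-L^{1/8}}\Big(\mathbb E\sum_aw_ae^{-(Tw_a)^{1/8}}+d^2\Big)\le Ce^{-L^{1/8}}\Big(\frac KT+d^2\Big),
$$

because $ue^{-u^{1/8}}$ is bounded on $[0,\infty)$.

Next consider $a=A$. By (6) and Lemma 7(a), this case has probability at most

$$
\frac1T\,\mathbb E\sum_a\sum_{n\ge n_a}2e^{-2nx^2}\le\frac KT\,(2+x^{-2})\,e^{-2L^{1/8}}\le\frac{2K}T\,e^{-L^{1/8}}.
$$

Since $K/T\le D$ and $d^2\le D$, this proves (13).

**Step 3: Discrepancies in the generated table.** If $\hat p$ is exchangeable, then $\mathbb Q(O')=\mathbb Q(O)$ obeys (13). Lemma 6(b) with $\lambda=L^{1/8}$ gives

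$$
\mathbb P(O')\le CDL^{-1/8}. \tag{14}
$$

For a general model we use $\mathbb P^\circ$. Apply Lemma 6(b) with $\alpha=\mathbb P^\circ$, $\beta=\mathbb P$ and $\lambda=L^{1/8}$, which is allowed by (5). With (13) and swap invariance, this gives

$$
\mathbb P^\circ(O')=\mathbb P^\circ(O)\le CDL^{-1/8}.
$$

Now apply Lemma 6(c) to the same pair of laws, with $\lambda=\log L$:

$$
(1-1/L)\,\mathbb P(O')\le1-e^{-D}+CDL^{-1/8}\log L.
$$

Since $(1-1/L)^{-1}\le1+2/L$ and $1-e^{-D}\le D$,

$$
\mathbb P(O')\le1-e^{-D}+CDL^{-1/8}\log L. \tag{15}
$$

**Conclusion.** For $L>e$, each of $L^{-1/16}$, $L^{-1/8}\log L$, $e^{-L^{1/8}}$ and $1/\log L$ is at most $C/\log(e+L)$. Combining (10)–(13) with (15) proves (2). Combining them with (14) proves (3). ∎

### A.5 Proof of Theorem 4

The upper bounds, including those for the two limits, follow from Theorem 1, (4) and $\Delta\le1$. Here we use that $\varepsilon/\log(e+T\varepsilon)$ is increasing in $\varepsilon$. For the lower bounds it suffices to exhibit each summand separately.

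**The exploration term.** Auer et al. (2002, Theorem 5.1 and its proof) show the following. For all $K\ge2$ and $T$, there is $\gamma\in(0,1/2)$ such that, if one uniformly chosen action has i.i.d. Bernoulli$(1/2+\gamma)$ rewards and the others have i.i.d. Bernoulli$(1/2)$ rewards, every policy has expected per-period regret at least $\frac1{20}\min\{1,\sqrt{K/T}\}$.

To satisfy Assumption 1, give each action the larger mean independently with probability $1/K$. Let $Z$ be constant and $\hat p=p^*$. Exactly one action has the larger mean with probability at least $1/e$, and expected regret is nonnegative given any vector of means. Therefore

$$
\mathcal W\ge\mathcal W_{\rm ex}\ge\frac1{20e}\min\{1,\sqrt{K/T}\}.
$$

In the remaining constructions $\varepsilon>0$ and $R(y)=y$. Every true row is constant, so regret is nonnegative in every round.

**Exchangeable models.** Put

$$
u=\frac14\min\Big\{1,\frac{D}{\log(e+T\varepsilon)}\Big\},\qquad \delta=\frac{2u}K,\qquad \hat\delta=\min\Big\{\delta,\frac1{2T}\Big\}.
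$$

Each action is labelled *safe* or *risky* with equal probability, and $Z^{(a)}$ is its label. A safe action always pays $1/2$. The row of a risky action is all ones with probability $\delta$ and all zeros otherwise. The model is the same with $\hat\delta$ in place of $\delta$, so it is exchangeable. Since $2T\delta\le T\varepsilon$, its excess loss is at most

$$
\frac\delta2\log\frac\delta{\hat\delta}\le\frac uK\log(e+T\varepsilon)\le\varepsilon.
$$

With probability at least $\frac12u(1-u/K)^{K-1}\ge u/4$, there is exactly one all-ones row and at least one safe action. On this event, the best action can be played for the first time only if its generated row is all ones. That has probability $\hat\delta\le1/(2T)$ in each round.

So with conditional probability at least $1/2$ the best action is never played, and then every round loses at least $1/2$. Hence $\mathcal W_{\rm ex}\ge u/16$.

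**Arbitrary models.** Fix $s\in(0,1)$ and $\gamma\in(0,1/2)$, and let $k=\lfloor\gamma T\rfloor$. Each action is labelled *safe* with probability $s$ and *bad* otherwise, and $Z^{(a)}$ is its label. Safe actions always pay $1-2\gamma$, and bad actions always pay $0$.

The model is correct on safe actions. For a bad action it gives probability $e^{-\varepsilon}$ to the zero row, and the remaining probability to $k$ zeros followed by $T-k$ ones. Its excess loss is $(1-s)\varepsilon\le\varepsilon$.

The second row has mean at least $1-\gamma>1-2\gamma$. Suppose a safe action exists and $j$ bad actions have each been played at most $k$ times. Then TSAR plays a bad action with probability $1-e^{-j\varepsilon}$, and loses $1-2\gamma$ when it does. Let $S$ be the number of safe actions.

First take $s=1/2$ and $\gamma=1/3$. In each of the first $k+1\ge T/3$ rounds, $j=K-S$. Also $\mathbb P(1\le S\le K/2)\ge\frac12-2^{-K}\ge\frac14$. Therefore

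$$
\mathcal W\ge\frac{1-e^{-D/2}}{36}\ge\frac{\min\{1,D\}}{108}.
$$

Finally, take $s=\gamma=K^{-1/2}$ with $K\ge5$, and let $\varepsilon=D/K$. At most $1/\gamma=\sqrt K$ actions can be played more than $k$ times. So $j\ge K-S-\sqrt K$ in every round, and

$$
\Delta\ge\Big(1-\frac2{\sqrt K}\Big)\,\mathbb E\Big[\mathbf 1\{S\ge1\}\Big(1-e^{-D(K-S-\sqrt K)_+/K}\Big)\Big].
$$

As $K\to\infty$, we have $\mathbb P(S\ge1)\to1$ and $S/K\to0$ in probability. The right side does not depend on $T$ and converges to $1-e^{-D}$. ∎
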